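# Rate Limits for Multicast over Network Coded Trees

Claude

*Autonomous unpublished manuscript*

*Abstract*—One approach to rate control for coded multicast splits a session over multicast trees and codes across the trees where they overlap. We ask how much of the network coding capacity this approach retains when the trees are chosen optimally. We consider directed networks with unit capacity links and multicast capacity $k\ge2$. With any fixed number $R\ge2$ of trees, the worst-case rate is exactly 2, for every $k$. For $R\ge3$, it is NP-hard to distinguish networks where $R$ trees achieve rate $R$ from those where they achieve only 2. With no limit on the number of trees, the rate can still be as low as $(1+o(1))\log_2k$. This is asymptotically the worst case among acyclic networks in which paths that split at a relay meet again only at destinations. For acyclic networks with at most $h$ merging relays on any path, the worst case is $\Theta(k^{1/h})$ for each fixed $h\ge1$.

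*Index Terms*—Network coding, Multicast trees, Rate control, Independent arborescences, Tree packing.

## I. INTRODUCTION

With network coding, a source can multicast at the smallest of its max-flow rates to the individual destinations [1]. Chen, Ho, Low, Chiang and Doyle [2] proposed two ways to control the rate of such a session. One optimizes a separate flow for each destination. The other divides the traffic among multicast trees, and uses coding to let two trees share a link when they serve different destinations through it. We refer to the second model as multicast over *coded trees*. It is attractive because the source needs only one rate and one aggregate congestion price per tree.

The trees in [2] are given, and it is noted there that a limited set of trees may lose rate. This leaves open whether the loss comes from the choice of trees or from the model. *If the trees are chosen as well as possible, do coded trees achieve the network coding capacity, or at least a constant fraction of it?*

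There is some reason to expect that they do. Coded trees are optimal on the butterfly network. As we will see, they are also optimal on standard examples that separate coding from routing by unbounded factors.

We show that the answer is nevertheless negative. Let all links have unit capacity, and let $k\ge2$ be the multicast capacity.

1. In the formulation analyzed in [2], where all overlaps can be coded, the worst-case rate is exactly 2. The same holds for any fixed number $R\ge2$ of trees with arbitrary overlaps. For $R\ge3$, approximating the best rate of $R$ trees within a factor below $R/2$ is NP-hard.
2. With arbitrarily many trees, the rate can be as low as $\log_2k+O(\log\log k)$. We prove a lower bound of $\log_2k-O(\log\log k)$ for the class of *unique-path* networks, which contains our examples.
3. Among acyclic networks with at most $h\ge1$ merging relays on any path, the worst-case rate lies between $k^{1/h}$ and $4hk^{1/h}$. So one layer of merging costs nothing, while two layers can reduce $k$ to $O(\sqrt k)$.

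These examples have size at least exponential in $k$. We also construct networks of polynomial size that lose a polynomial factor. We do not determine the worst case for arbitrarily many trees over *all* networks. It lies between 2 and $(1+o(1))\log_2k$.

## II. RELATED WORK

Optimization of coded multicast is usually based on per-destination flows or paths, see, e.g., [3], [4]. These formulations lose no rate. The tree model that we study is that of [2, Section III-B].

Without coding, multicast over trees is Steiner tree packing. Its gap to network coding is governed by the integrality gap of the Steiner tree relaxation [5], which is large in directed networks [6], [7]. These results do not give a gap for coded trees. The networks in [6], [7] have a single layer of merging relays, so by Theorem 7 below, coded trees achieve their full capacity when all links have unit capacity.

Trees whose overlaps can all be coded are known in graph theory as edge-independent, or divergent, trees. If every node is a destination, capacity $k$ gives $k$ link-disjoint trees [8]. For general destination sets, capacity 2 gives two independent trees [9], [10]. The corresponding statement fails for $k\ge3$, see [11], [12] and the discussion in [10]. To our knowledge, this is the closest earlier work. We show that no capacity guarantees even three independent trees, and that the loss remains unbounded for fractional packings.

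Our proofs borrow several ideas. The hardness result reduces from a theorem of Guruswami and Lee [13]. The count in Theorem 6 is the averaging argument familiar from hat guessing games [14]. The shared random marks in Theorem 7 are in the spirit of min-wise hashing [15]. Theorem 10 reaches polynomial size by making the number of destinations exponential in a small parameter, as in [7].

## III. MODELS AND PROBLEM FORMULATIONS

### A. Network and Coding Model

A network is a finite directed graph $\mathcal G=(N,L)$ with a source $s$ and a set $D$ of destinations. All links have unit capacity, and parallel links are allowed. The source has no incoming links and the destinations have no outgoing links. The other nodes are *relays*, and each lies on a path from $s$ to some destination.

The *capacity* of the network is the largest $k$ such that every destination has $k$ link-disjoint paths from $s$. This is the maximum rate with network coding [1]. We assume $k\ge2$ throughout, and write $\log$ for $\log_2$.

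A relay is *merging* if it has at least two incoming links. The *depth* of an acyclic network is the largest number of merging relays on a directed path. An acyclic network is a *unique-path* network if, for every link $l$ and every relay $v$, at most one path begins with $l$ and ends at $v$.

### B. Multicast over Coded Trees

A *multicast tree* $T$ is a tree directed away from $s$ that contains all destinations. Let $T[d]$ be its path from $s$ to $d$. If trees $T_r$ carry rates $x_r\ge0$, the information flow for destination $d$ on link $l$ is

$$g_l^d=\sum_{r:\,l\in T_r[d]}x_r .$$

Flows for different destinations share capacity through coding, so the constraints are

$$\max_{d\in D}g_l^d\le1,\qquad l\in L. \tag{1}$$

Each $g^d$ is a flow of value $\sum_rx_r$, so (1) guarantees a network code of that rate. Trees that use $l$ for the same destination cannot share its capacity. Hence (1) is the most permissive constraint for a scheme in which information follows the trees.

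Let $\tau_R$ be the maximum of $\sum_rx_r$ subject to (1), over all choices of at most $R$ trees. Let $\tau$ be the maximum with no limit on the number of trees.

Trees are *independent* if, for each $d$, their paths to $d$ are pairwise link-disjoint. This is the overlap condition under which problem **P1** of [2] is formulated. For independent trees, the left side of (1) is the largest rate of a tree using $l$, as in constraint (5) of [2]. So the best rate that **P1** admits, over all choices of trees, is the maximum number $\iota$ of independent trees. We have

$$\min\{\iota,R\}\le\tau_R\le\min\{R,\tau\},\qquad \tau\le k .$$

We will use the following known result, stated as in [10, Theorem 5], see also [9].

**Theorem 1:** Every network of capacity at least 2 has two independent multicast trees.

Our bounds on $\tau$ come from the next lemma.

**Lemma 2:** (a) If a random multicast tree satisfies $\Pr(l\in T[d])\le\theta$ for all $l$ and $d$, then $\tau\ge1/\theta$.

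(b) Suppose each destination $d$ has a set $Z_d$ of at most $z$ links. Suppose also that, in every multicast tree $T$, the path $T[d]$ meets $Z_d$ for at least a fraction $\beta>0$ of the destinations. Then $\tau\le z/\beta$.

*Proof:* For (a), give each tree its probability divided by $\theta$ as its rate. For (b), any rates satisfying (1) obey

$$\beta|D|\sum_rx_r\le\sum_{d\in D}\sum_{l\in Z_d}g_l^d\le z|D|.\qquad\blacksquare$$

## IV. RATE WITH A LIMIT ON THE NUMBER OF TREES

### A. Worst-Case Rate

**Theorem 3:** For all $k,R\ge2$, there is an acyclic network of capacity $k$ and depth one with $\tau_R=2$. If $R\ge3$, this network also has $\iota=2$.

*Proof:* Take disjoint sets $A$ and $B$ of $M=2^Rk$ relays each, with one link from $s$ to each of them. For every $(a,b)\in A\times B$, add a relay, called a *cell*, with incoming links from $a$ and $b$. The cells form an $M\times M$ array, with rows indexed by $A$ and columns by $B$. For every set of $k$ cells in a common row or a common column, add a destination with one link from each of these cells.

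A destination fed by $(a,b_1),\dots,(a,b_k)$ has $k$ link-disjoint paths, through $b_1,\dots,b_k$. Columns are symmetric, so the capacity is $k$.

Consider trees $T_1,\dots,T_R$ with feasible rates. The *pattern* of the cell $(a,b)$ is the set of indices $r$ such that $T_r$ enters the cell from $a$. There are $2^R$ patterns, so some pattern $S$ occurs in at least $M^2/2^R=kM$ cells. Therefore some row $a$ contains $k$ cells of pattern $S$, and so does some column $b$.

Consider the destination fed by these $k$ cells in row $a$. Every tree with index in $S$ reaches it through the link $(s,a)$, whichever cell the tree uses. Hence $\sum_{r\in S}x_r\le1$.

Now consider the destination fed by the $k$ cells in column $b$. Every tree with index outside $S$ reaches it through $(s,b)$. Hence $\sum_{r\notin S}x_r\le1$.

Thus $\tau_R\le2$, and Theorem 1 gives equality. If $R\ge3$, three independent trees would give $\tau_R\ge3$, so $\iota=2$. ∎

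This network has at most $6M^{k+1}$ links, and Theorem 7 will show that it has $\tau=k$. So for fixed $k\ge3$, any improvement over two trees can require $\Omega(\log|L|)$ trees. This dependence on $|L|$ is the right one.

**Proposition 4:** In any network, if $0<\epsilon\le1$ and $R\ge3\epsilon^{-2}\tau\ln(2|L||D|)$, then $\tau_R\ge\tau/(1+\epsilon)$.

*Proof:* Draw $R$ trees independently from an optimal solution, with probabilities proportional to their rates. For each $l$ and $d$, the number of drawn trees with $l\in T[d]$ has mean at most $R/\tau$. By the Chernoff bound, it exceeds $(1+\epsilon)R/\tau$ with probability at most $e^{-\epsilon^2R/(3\tau)}\le1/(2|L||D|)$. So in some outcome this happens for no pair $(l,d)$. Give each draw the rate $\tau/((1+\epsilon)R)$. ∎

### B. Complexity of Tree Selection

We use the following result of [13]. For all fixed $t,c\ge2$, it is NP-hard to distinguish between two cases for a $2t$-uniform hypergraph:

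- (Yes) Its vertices can be colored with $t$ colors so that every hyperedge contains all colors.
- (No) Every coloring with $c$ colors has a monochromatic hyperedge.

**Theorem 5:** For fixed $R\ge t\ge3$, it is NP-hard to distinguish networks with $\iota\ge t$ from networks with $\tau_R=2$. This holds even for acyclic networks of depth one and capacity $2t$.

*Proof:* Put $k=2t$, $M=2^Rk$ and $c=2^{RM^2}$. Given a hypergraph, delete its isolated vertices, and modify the network of Theorem 3 as follows.

Replace each cell $(a,b)$ by copies $(a,b,v)$, one for each vertex $v$, each fed by $a$ and $b$. Fix an order on the cells of each old destination and on the vertices of each hyperedge. For each old destination, with cells $(a_j,b_j)$, and each hyperedge $(v_1,\dots,v_k)$, create a destination fed by $(a_j,b_j,v_j)$ for $j=1,\dots,k$. Remove the old destinations. The new network has polynomial size, depth one and capacity $k$.

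In the Yes case, let $\chi$ be the coloring, with colors in $\mathbb Z_t$. Tree $i\in\mathbb Z_t$ enters $(a,b,v)$ from $a$ if $\chi(v)=i$, and from $b$ otherwise.

In tree $i$, a column destination uses a cell with $\chi(v_j)=i$, so its path goes through $a_j$. A row destination uses a cell with $\chi(v_j)=i+1$, so its path goes through $b_j$. In both cases different trees use different indices $j$, and the paths are link-disjoint. Hence $\iota\ge t$.

In the No case, take any $R$ trees with feasible rates. Color each vertex $v$ by the $M\times M$ array of patterns of the cells $(a,b,v)$. There are at most $c$ such arrays, so all vertices of some hyperedge have the same array.

In this array, choose a pattern $S$, together with $k$ cells of pattern $S$ in a row and $k$ in a column, as in Theorem 3. With the chosen hyperedge, these give two destinations whose cells all have pattern $S$. They force $\sum_{r\in S}x_r\le1$ and $\sum_{r\notin S}x_r\le1$. With Theorem 1, we get $\tau_R=2$. ∎

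Thus, unless P = NP, no polynomial time algorithm approximates $\iota$ within any constant factor. Taking $t=R$, none approximates $\tau_R$ within a factor below $R/2$. Since $2\le\tau_R\le R$, the two trees of Theorem 1 attain the factor $R/2$.

## V. RATE WITHOUT A LIMIT ON THE NUMBER OF TREES

### A. Upper Bound

The pigeonhole argument of Section IV fails when there are many trees. We now build networks in which a destination has little influence on the path that reaches it, however many trees are used.

**Theorem 6:** Let $k,q\ge2$ and $h\ge1$ be integers with $q^h>k$. There is a unique-path network of capacity $k$ and depth $h$ with

$$\tau\le\frac{h(q-1)}{1-k/q^h}. \tag{2}$$

*Proof:* Take $q^h+k-1$ labels. A *block* of level 0 is a label. For $1\le j\le h$, a block of level $j$ is a set of $q$ blocks of level $j-1$, no two of which contain a common label. So a block of level $j$ contains $q^j$ distinct labels.

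For each block $v$, create a link $e_v$. The links of level 0 start at $s$, and all other endpoints are distinct new relays. Whenever $u\in v$, add a link from the head of $e_u$ to the tail of $e_v$.

A destination is a block of level $h$ in which one label has been replaced by a blank. It contains $q^h-1$ labels, so the blank can be filled in exactly $k$ ways to give a block. For each such *completion* $v$, add a link from the head of $e_v$ to the destination.

The network has depth $h$. It is a unique-path network because the members of a block have disjoint sets of labels.

Paths from $s$ to $d$ correspond to chains $v_0\in v_1\in\dots\in v_h$ in which $v_h$ is a completion of $d$. Call the path *direct* if $v_0$ is the label that fills the blank. Every block on a direct path contains its own filling label and none of the other $k-1$. So the $k$ direct paths are link-disjoint, and the capacity is $k$.

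At each level $0\le j<h$, the part of $d$ containing the blank has $q-1$ siblings. These do not contain the blank, so they are the same blocks in every completion. Let $Z_d$ consist of their $h(q-1)$ links $e_u$.

Suppose a path to $d$ is not direct, and let $j$ be the largest index for which $v_j$ does not contain the filling label. Then $v_j$ is one of these siblings. So every path to $d$ is direct or meets $Z_d$.

Now fix a multicast tree $T$, and let $W$ be the number of blocks of level $h$. If $T[d]$ is direct, then $d$ is obtained from $v_h$ by blanking $v_0$. The tree has only one path to the head of $e_{v_h}$, so $v_h$ determines $v_0$, and hence $d$. Therefore at most $W$ destinations have direct paths in $T$.

Counting the links into destinations gives $k|D|=q^hW$. So $T[d]$ meets $Z_d$ for at least a fraction $1-k/q^h$ of the destinations, and Lemma 2(b) gives (2). ∎

### B. Achievability Analysis

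We give two constructions of random trees. In each, every node other than $s$ selects one incoming link. In an acyclic network, the selected links always form a multicast tree.

**Theorem 7:** Every acyclic network of capacity $k$ and depth at most $h$, where $h\ge1$, has $\tau\ge k^{1/h}$.

*Proof:* Call a link *leading* if its tail is $s$ or a merging relay. From any link $l$, walk backward until a leading link $\lambda(l)$ is reached, with $\lambda(l)=l$ if $l$ is leading. Every path from $s$ through $l$ contains $\lambda(l)$. So it suffices to verify the hypothesis of Lemma 2(a) for leading links.

Call a leading link *inner* if a path beginning with it reaches a merging relay, and *outer* otherwise. A path from $s$ to a destination with $j$ merging relays has $j+1$ leading links, and only the last can be outer. If the last is inner, some path has at least $j+1$ merging relays, so $j+1\le h$. In either case the path has at most $h$ inner links.

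*Relay selection:* Give the inner links independent marks, uniform on $[0,1]$. The *height* of a path is its largest mark, or 0 if it has none. In topological order, each relay selects an incoming link that minimizes the height of its resulting path from $s$. By induction, this path has minimum height among all paths from $s$ to the relay.

*Destination selection:* For each $d$, fix link-disjoint paths $Q_1,\dots,Q_k$ from $s$ to $d$. Add independent uniform dummy marks to each $Q_i$ until it has exactly $h$ marks, and let $Y_i$ be their maximum. The variables $Y_i^h$ are independent and uniform on $[0,1]$. Destination $d$ selects the last link of $Q_{i^*}$, where $i^*$ minimizes $Y_i$. The height of $T[d]$ is then at most $\min_iY_i$.

Let $l$ be inner. Choose $k-1$ of the paths $Q_i$ that avoid $l$, and let $Y$ be the minimum of their values $Y_i$. If $l\in T[d]$, then the mark of $l$ is at most $Y$. This mark is independent of $Y$, so by Jensen's inequality

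$$\Pr(l\in T[d])\le\mathbb E[Y]\le\big(\mathbb E[Y^h]\big)^{1/h}=k^{-1/h}.$$

Let $l$ be outer. If $l\in T[d]$, then $l=\lambda(l')$ for the last link $l'$ of $T[d]$, and so $l\in Q_{i^*}$. Since $i^*$ is uniform and $l$ lies on at most one $Q_i$, this has probability at most $1/k\le k^{-1/h}$. ∎

This bound is only a constant when $h$ is of order $\log k$. For unique-path networks we obtain a bound that does not depend on the depth.

**Theorem 8:** Let $m\ge2$ be an integer. Every unique-path network of capacity $k\ge m^32^m$ has $\tau\ge m^2/(m+2)>m-2$.

*Proof:* Each relay selects an incoming link uniformly and independently. Fix a destination $d$. We seek a randomized rule by which $d$, after seeing the selections of the relays, selects its own link so that

$$\Pr(l\in T[d])\le\frac1m+\frac2{m^2}\qquad\text{for all }l. \tag{3}$$

Using such a rule at every destination proves the theorem, by Lemma 2(a).

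There are finitely many deterministic rules. By the minimax theorem, it suffices to fix nonnegative link weights $w$ with total 1 and to find a rule with $\mathbb E[w(T[d])]\le1/m+2/m^2$.

*Upstream sets.* Let $U(l)$ be the set of links on paths that end with $l$. Call $l$ *light* if $w(U(l))\le1/m$, and *heavy* otherwise. Call a relay *wide* if it has at least $m$ incoming links. A *side link* of a path $Q$ from $s$ to $d$ is a link outside $Q$ that enters a relay of $Q$.

The incoming links of a relay have disjoint sets $U(l)$, by the unique-path property. The side links of $Q$ also have disjoint sets $U(l)$. Indeed, a link common to two of these sets would have two different paths to the later of the two relays entered. In particular, $Q$ has at most $m-1$ heavy side links.

*Good events.* Take $k$ link-disjoint paths $Q_i$ from $s$ to $d$, and discard those of weight above $m^{-2}$. At least $k-m^2$ remain. On each remaining $Q_i$, walk backward from $d$ to the first node $v_i$ that is the source, a wide relay, or a relay with a light side link. Let $E_i$ be the event that:

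- every relay of $Q_i$ strictly between $v_i$ and $d$ selects its link on $Q_i$; and
- if $v_i$ is a relay that is not wide, it selects a light side link.

A relay with $j$ heavy side links meets the first condition with probability $1/(j+1)\ge2^{-j}$. If it is $v_i$, it meets the second with probability at least $1/(j+2)\ge2^{-j-1}$. There are at most $m-1$ heavy side links in total, so $\Pr(E_i)\ge2^{-m}$.

Every merging relay strictly between $v_i$ and $d$ has a heavy side link. So $E_i$ depends on the selections of at most $m$ relays, none of them wide. Each of these relays lies on at most $m-1$ of the paths.

We can therefore choose greedily at least $(k-m^2)/m^2\ge m2^m-1$ events that depend on disjoint sets of relays. They are independent, and the probability that none occurs is at most

$$\exp(-m+2^{-m})\le m^{-2}.$$

*The rule.* If one of the chosen events occurs, let $E_i$ be the first in a fixed order, and let $d$ select the last link of $Q_i$. Then $T[d]$ consists of the tree path to $v_i$, followed by part of $Q_i$. The second part has weight at most $m^{-2}$. For the first part there are three cases.

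- If $v_i=s$, it is empty.
- If $v_i$ is a relay that is not wide, it ends with a light link, so its weight is at most $1/m$.
- If $v_i$ is wide, condition on the selections of all relays that are not wide, which determine $i$. The selection of $v_i$ is still uniform over at least $m$ links with disjoint sets $U(l)$. So the expected weight is at most $1/m$.

If none of the chosen events occurs, $d$ selects arbitrarily, and $w(T[d])\le1$. Altogether $\mathbb E[w(T[d])]\le1/m+2/m^2$, which gives (3). ∎

**Corollary 9:** (a) For every $h\ge1$, the minimum of $\tau$ over acyclic networks of capacity $k$ and depth at most $h$ lies between $k^{1/h}$ and $4hk^{1/h}$.

(b) As $k\to\infty$, the infimum of $\tau$ over unique-path networks of capacity $k$ lies between

$$\log k-3\log\log k-O(1)\qquad\text{and}\qquad\log k+\log\log k+O(1).$$

In (a), the minimum is understood as an infimum if it is not attained.

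*Proof:* For (a), use Theorem 7, and use Theorem 6 with $q=\lceil(2k)^{1/h}\rceil$. Then (2) is at most $2h(2k)^{1/h}\le4hk^{1/h}$.

For (b), use Theorem 8 with $m=\lfloor\log k-3\log\log k\rfloor$, and use Theorem 6 with $q=2$ and $h=\lceil\log(k\log k)\rceil$. Then (2) is at most $h/(1-1/\log k)=h+O(1)$. ∎

### C. Networks of Polynomial Size

The networks of Theorem 6 are exponentially large in $k$. A product construction shows that the loss can also be polynomial in the size of the network.

**Theorem 10:** There is a constant $C$ such that, for infinitely many $K$, some acyclic network of depth two has capacity $K$, at most $K^C$ links, and $\tau\le2K^{59/60}$.

*Proof:* Put $p=3^{20}$, and take the blocks and destinations of Theorem 6 with $h=2$, $q=p^2$ and $k=p^3$. For $n\ge1$, build a network in the same way from $n$-tuples of blocks of equal level and $n$-tuples of destinations. Membership and completion are defined coordinatewise.

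Each destination has $K=p^{3n}$ incoming links. It also has $K$ paths that are direct in every coordinate. These are link-disjoint, since any two have a coordinate in which they differ at every level. So the capacity is $K$.

The number of links is at most the $n$th power of the number in the base network. It is therefore at most $K^C$ for a constant $C$.

A path to a destination gives a chain $v_0\in v_1\in v_2$ in each coordinate. The coordinate has

- type 1 if $v_1$ does not contain the filling label;
- type 2 if $v_1$ contains the filling label but $v_0$ is a different label;
- type 3 if $v_0$ is the filling label.

The types form a word in $\{1,2,3\}^n$. Let $n_1$ and $n_2$ be the numbers of coordinates of types 1 and 2. Call the word *rare* if $4n_1+2n_2\le4n/5$.

Fix a multicast tree, and let $W$ be the number of tuples of level 2. Each such tuple feeds $p^{4n}$ destinations, one for each choice of a label to blank in every coordinate. Hence $|D|=p^{4n}W/K=p^nW$.

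If the tree uses a given tuple of level 2, it fixes the chains below that tuple. In each coordinate, at most $p^4$ choices of the blank then give type 1, at most $p^2$ give type 2, and one gives type 3. So at most $p^{4n_1+2n_2}$ destinations are reached through this tuple with a given word. The fraction of destinations whose tree path has a rare word is therefore at most

$$\frac{3^np^{4n/5}W}{p^nW}=27^{-n}\le\frac12. \tag{4}$$

Now fix a destination $d$ and a word that is not rare. In coordinates of types 1, 2 and 3, the numbers of possible blocks $v_1$ are at most $p^2$, $p^3$ and $p^3$, respectively. The numbers of possible labels $v_0$ are at most $p^4$, $p^2$ and $p^3$. So the paths to $d$ with this word use at most $Kp^{-n_1}$ links $e_v$ of level 1, and at most $Kp^{-(n_2-n_1)}$ links $e_v$ of level 0.

Since $6n_1+2(n_2-n_1)>4n/5$, either $n_1$ or $n_2-n_1$ exceeds $n/10$. All these paths therefore meet one set of at most $Kp^{-n/10}=K9^{-n}$ links.

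Let $Z_d$ be the union of these sets over all words that are not rare. Then $|Z_d|\le K3^{-n}=K^{59/60}$. By (4), Lemma 2(b) applies with $\beta=1/2$. ∎

The ratio of capacity to $\tau$ is thus $|L|^{\Omega(1)}$. The exponent that this proof gives is very small, and we have not tried to optimize it.

## VI. NUMERICAL EXAMPLES

The table evaluates our bounds for several capacities. The last column is (2) with $q=2$ and the stated depth, rounded up.

| Capacity $k$ | Worst-case rate, fixed $R\ge2$ | Depth $h$ | Upper bound on $\tau$ in Theorem 6 |
|---|---|---|---|
| 16 | 2 | 6 | 8 |
| 64 | 2 | 9 | 10.3 |
| 256 | 2 | 11 | 12.6 |
| 1024 | 2 | 13 | 14.9 |

The effect of depth can be seen at $k=1024$. Every acyclic network of depth one has $\tau=1024$. At depth two, the worst case lies between 32 and 164, by Theorem 7 and by (2) with $q=55$. At depth 13 it is below 15.

## VII. SOME FURTHER REMARKS

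For a single session with an increasing utility, maximizing utility is the same as maximizing rate. Take the utility $\ln x$ and the network of Theorem 3 with $R=3$. For every admissible choice of trees, the optimum of **P1** is at least $\ln(k/2)$ below that of the flow formulation **P2** of [2].

Our upper bounds concern the rate admitted by the tree constraints (1). They do not limit other network codes on the same links. In Theorem 6, all multicast trees may be used at once, and their union is the whole network. The loss arises because, within each tree, all destinations served by a relay must use the same path to it. If each destination has its own traffic split over its own paths, the full capacity is recovered, at the cost of more state and feedback.

## VIII. CONCLUSIONS

We have studied the rate of multicast over optimally chosen coded trees in networks with unit capacity links. With a fixed number $R\ge2$ of trees, the worst-case rate is 2 at every capacity $k\ge2$. With arbitrarily many trees, it is $\Theta(k^{1/h})$ on acyclic networks of fixed depth $h\ge1$, and $(1+o(1))\log k$ on unique-path networks.

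For arbitrarily many trees in general networks, our only lower bound is the value 2 from Theorem 1. It remains open whether capacity $k$ always guarantees a rate that grows with $k$, and in particular a rate of $\Omega(\log k)$.
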